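\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sP}{\mathsf{P}}

\title[The Poincar\'e--Bendixson theorem with time delays]{The Poincar\'e--Bendixson Theorem for Variational Problems with Time Delays and Twist Couplings Holds Exactly on Trees and Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We study autonomous variational problems in which scalar variables, each with a regular Lagrangian, interact along the edges of a finite connected graph through delayed potentials with nonvanishing mixed derivative. The bounded Lipschitz infinite-horizon minimizers of all such problems obey the Poincar\'e--Bendixson alternative if and only if the graph is a tree or a cycle. On these graphs, under standard coercivity and growth conditions, the least mean cost is attained by an equilibrium or a periodic trajectory. On every other graph it is attained by neither, for suitable delays and a suitable smooth Lagrangian satisfying the same conditions.
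\end{abstract}

\maketitle


\section{Introduction}

A conservation law is useful because it lowers the dimension of a problem. With one degree of freedom and no explicit time, Noether's theorem confines each extremal to a level curve of the energy in the phase plane, so that a bounded motion is periodic or tends to rest. Frederico and Torres \cite{FT} set out to bring Noether's theorem, and with it this kind of reduction, to problems with time delay. There the situation is less favorable. The conserved energy contains a memory integral \cite{Vinter} (see also \cite{BS,DKM}), and one constant of motion says little in a phase space of infinite dimension. The Euler--Lagrange equations involve both past and future, and even scalar linear ones have quasi-periodic solutions. One may still ask when the classical conclusion survives for \emph{minimizers}.

We answer this question for networks of scalar variables coupled by delayed twist potentials (Theorem~\ref{thm:main}). If the network is a tree or a cycle, then, whatever its size and its delays, bounded Lipschitz minimizers obey the same alternative as bounded orbits in the plane. Every other connected network carries a coercive problem with no optimal equilibrium and no optimal periodic trajectory. Attaching a single further oscillator to a scalar problem with one delay is enough for this to become possible.

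The closest earlier results are of two kinds. Without delay, periodic optimization is known to suffice when the state space is a plane: see Leizarowitz and Mizel \cite{LM} and Artstein and Bright \cite{AB}. With delay, Mallet-Paret and Sell \cite{MPS} proved the Poincar\'e--Bendixson theorem for monotone cyclic feedback systems. Their proof uses an integer that decreases along a semiflow, whereas our equations are of mixed type and define no semiflow. Hopf bifurcation for equations of mixed type is treated in \cite{Rus}.

Several ideas are borrowed. Value functions, exchange arguments and the shortcut at a crossing come from Aubry--Mather and weak KAM theory \cite{Bangert,Fathi,Mather}. Our nodal analysis is modeled on that of ground states with half-integer magnetic flux in \cite{HHOO}. Delays are moved around a network as in \cite{LPK}. That the interaction of a steady and an oscillating mode can produce tori is familiar from bifurcation theory \cite{Langford}.

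Section~\ref{sec:review} recalls the classical alternative and two topological facts. In Section~\ref{sec:main} we state the main theorem, identify the Noether constant with the least mean cost, and treat first trees and cycles, then the remaining graphs, and finally optimal control. Section~\ref{sec:ex} contains three examples.


\section{Review of the Classical Alternative}
\label{sec:review}

\begin{notation}
For $x:\R\to\R^n$ we write $x^r=x(\cdot+r)$. The sets $\omega(x)$ and $\alpha(x)$ consist of the locally uniform limits of $x^r$ along sequences $r\to+\infty$ and $r\to-\infty$, respectively. The symbol $\partial_i$ denotes differentiation in the $i$th argument, and $C$ is a positive constant that may change from line to line.
\end{notation}

\begin{definition}[Poincar\'e--Bendixson alternative]
\label{def:PB}
A curve $q$ \emph{obeys the alternative} if either
\begin{itemize}
\item[(i)] $\omega(q)$ consists of the translates of one nonconstant periodic curve, or
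\item[(ii)] for every $x\in\omega(q)$, the sets $\alpha(x)$ and $\omega(x)$ consist of constant curves.
\end{itemize}
\end{definition}

Bounded solutions of autonomous $C^1$ systems in the plane obey the alternative. In our setting the following two results are needed.

\begin{theorem}[Chord theorem \cite{Hopf}]
\label{thm:hopf}
If a compact connected subset of the plane contains two points that differ by a nonzero integer multiple of a vector, then it contains two points that differ by that vector.
\end{theorem}

\begin{theorem}[\cite{Sier}]
\label{thm:sier}
If a compact interval is the union of countably many pairwise disjoint closed sets, then only one of them is nonempty.
\end{theorem}


\section{Main Results: the alternative with time delays}
\label{sec:main}

\subsection{Calculus of variations on a network}

Let $G$ be a finite connected graph with vertices $1,\dots,n$. Loops and multiple edges are allowed, so a single loop and a double edge count as cycles. Name the ends of each edge $e$ as $e^+,e^-$, choose delays $\tau_e\ge0$, and put $\tau_*=\max(1,\max_e\tau_e)$ and
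\begin{equation}
\label{eq:L}
L[q](t)=\sum_iK_i\bigl(q_i(t),\dot q_i(t)\bigr)
+\sum_eW_e\bigl(q_{e^+}(t),q_{e^-}(t-\tau_e)\bigr).
\end{equation}

\begin{definition}[Twist Lagrangian]
We call \eqref{eq:L} a \emph{twist Lagrangian on $G$} if $K_i\in C^3(\R^2)$, $W_e\in C^2(\R^2)$, and $\partial_2^2K_i>0$ and $\partial_1\partial_2W_e\ne0$ everywhere. It is \emph{coercive} if, for some $c>0$ and every $r>0$,
\[
K_i(x,v)\ge c(x^2+v^2)-C,\quad W_e\ge-C,\quad
|\nabla K_i(x,v)|\le C_r(1+v^2)\ \text{ for }|x|\le r.
\]
\end{definition}

\begin{definition}[Minimizer and mean cost]
A \emph{minimizer} is a bounded Lipschitz curve $q:\R\to\R^n$ such that $\int_\R(L[q+u]-L[q])\,dt\ge0$ for every Lipschitz $u$ with compact support in $[0,\infty)$. The \emph{mean cost} of $x\in H^1_{\rm loc}$ is $\liminf_{T\to\infty}T^{-1}\int_0^TL[x]\,dt$.
\end{definition}

\begin{theorem}[Classification of networks]
\label{thm:main}
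The following are equivalent.
\begin{itemize}
\item[(a)] $G$ is a tree or a cycle.
\item[(b)] For all delays and all twist Lagrangians on $G$, every minimizer obeys the Poincar\'e--Bendixson alternative.
\item[(c)] For all delays and all coercive twist Lagrangians on $G$, the least mean cost is attained by a constant or periodic curve.
\end{itemize}
\end{theorem}

We prove (b)$\Rightarrow$(c) in Proposition~\ref{prop:bc}, (a)$\Rightarrow$(b) in Section~\ref{sub:cycle}, and (c)$\Rightarrow$(a) in Section~\ref{sub:other}.

\begin{remark}
No claim is made for Lagrangians with delayed velocities or without the twist condition.
\end{remark}


\subsection{The Noether constant and the mean cost}

Let $q$ be a minimizer. For $t>0$ it satisfies the Euler--Lagrange equations with time delay (cf.\ \cite{Hughes}),
\begin{multline}
\label{eq:EL}
\frac{d}{dt}\partial_2K_i(q_i,\dot q_i)=\partial_1K_i(q_i,\dot q_i)
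+\sum_{e^+=i}\partial_1W_e\bigl(q_i(t),q_{e^-}(t-\tau_e)\bigr)\\
+\sum_{e^-=i}\partial_2W_e\bigl(q_{e^+}(t+\tau_e),q_i(t)\bigr).
\end{multline}
Since $\partial_2^2K_i>0$, it is $C^2$ there, with $\ddot q$ bounded. After a translation and a change of $q$ on $(-\infty,-\tau_*)$, we may assume that $q$ has this regularity on $\R$. Then $\Omega=\omega(q)$ is nonempty and invariant, and both $\Omega$ and $\mathcal Z=\Omega\cup\{q^r:r\ge0\}$ are compact in $C^1_{\rm loc}$.

Let $R_0$ bound all $|q_i|$ and $|\dot q_i|$, and fix any $R>R_0$. Let $\mathcal C$ be the set of Lipschitz curves with $|x_i|,|\dot x_i|\le R$. It is compact for locally uniform convergence.

Two curves $x,y\in\mathcal C$ can be \emph{glued} at any time $a$. Put $z=x$ up to time $a$; then let each $z_i$ move toward $y_i$ at speed $R$, and follow $y_i$ once they meet. The gap closes monotonically by time $a+2$. Hence $z\in\mathcal C$ and
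\begin{equation}
\label{eq:glue}
\int_a^\infty\bigl|L[z]-L[y]\bigr|\,dt\le C\sup_{[a-\tau_*,a]}|x-y|.
\end{equation}

\begin{lemma}
\label{lem:lambda}
There is $\lambda\in\R$ such that $A_a^b(x)=\int_a^b(L[x]-\lambda)\,dt$ satisfies $A_a^b(x)\ge-C$ for $x\in\mathcal C$ and $a\le b$, and $A_a^b(q)\le C$ for $0\le a\le b$. In particular, $q$ and all curves in $\Omega$ have mean cost $\lambda$.
\end{lemma}

\begin{proof}
Let $m(T)=\inf_{\mathcal C}\int_0^TL$. Then $m$ is superadditive and, by \eqref{eq:glue}, $m+C$ is subadditive. Fekete's lemma gives $\lambda T-C\le m(T)\le\lambda T$. To bound $A_a^b(q)$, glue $q$ to an almost optimal curve at $a$, glue back at $b$, and use minimality.
\end{proof}

The constancy of the quantity $E$ below is known \cite{Vinter}; we also need its value.

\begin{theorem}[Noether constant with time delays]
\label{thm:noether}
Let $P_e(t)=\partial_2W_e\bigl(q_{e^+}(t),q_{e^-}(t-\tau_e)\bigr)\dot q_{e^-}(t-\tau_e)$. Along the minimizer $q$, for $t>0$,
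\begin{equation}
\label{eq:E}
E:=L[q](t)-\sum_i\dot q_i\,\partial_2K_i(q_i,\dot q_i)+\sum_e\int_t^{t+\tau_e}P_e(r)\,dr=\lambda.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:EL}, the first two terms have derivative $\sum_e(P_e(t)-P_e(t+\tau_e))$, so $E$ is constant. Let $x(t)=q(b+(1+\delta)t)$, with $b\ge0$ and $|\delta|$ small. After the change of variable $t'=b+(1+\delta)t$, the integrand of $\int L[x]$ becomes
\[
L[q]-\delta\Bigl(L[q]-\sum_i\dot q_i\partial_2K_i+\sum_e\tau_eP_e\Bigr)+O(\delta^2).
\]
Therefore
\begin{equation}
\label{eq:dil}
A_0^N(x)=A_b^{b+(1+\delta)N}(q)+\delta N(\lambda-E)+O(|\delta|+\delta^2N).
\end{equation}
If $E\ne\lambda$, a small $\delta$ of suitable sign contradicts Lemma~\ref{lem:lambda} as $N\to\infty$.
\end{proof}

\begin{lemma}[Value function]
\label{lem:V}
There is a continuous $V:\mathcal C\to\R$, depending only on $x|_{[-\tau_*,0]}$, such that
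\[
\Delta_a^b(x):=A_a^b(x)+V(x^b)-V(x^a)\ge0\qquad(x\in\mathcal C,\ a\le b),
\]
with equality for $x=q$ and $a\ge0$.
\end{lemma}

\begin{proof}
Let $V(x)$ be the infimum of $A_0^T(z)-A_0^{T+d}(q)$ over $T\ge0$, $d\ge-T$, and $z\in\mathcal C$ with $z=x$ on $(-\infty,0]$ and $z=q^d$ on $[T-\tau_*,\infty)$. Increasing $T$ does not change this expression. Lemma~\ref{lem:lambda} and \eqref{eq:glue} show that $V$ is finite and that $|V(x)-V(y)|\le C\sup_{[-\tau_*,0]}|x-y|$. A competitor for $x^b$ translates to one for $x^a$, so $\Delta\ge0$. Clearly $V(q^t)\le-A_0^t(q)$, and it remains to show that $V(q)\ge0$.

Given a competitor $(T,d,z)$ for $q$, define $\tilde z=z$ up to time $T$, then $\tilde z(T+t)=q(T+d+(1-d/N)t)$ for $0\le t\le N$, and $\tilde z=q$ afterwards. By minimality, \eqref{eq:dil} and $E=\lambda$,
\[
0\le\int_\R(L[\tilde z]-L[q])\,dt=A_0^T(z)-A_0^{T+d}(q)+O(1/N).\qedhere
\]
\end{proof}

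We call $x$ \emph{calibrated} on an interval if $|x_i|,|\dot x_i|\le R_0$ and $\Delta(x)=0$ on its compact subintervals. Thus $q$ is calibrated on $[0,\infty)$, and every $x\in\Omega$ on $\R$. Since $R_0<R$, a curve calibrated on $[a,\infty)$ solves \eqref{eq:EL} for $t>a$.

\begin{proposition}
\label{prop:bc}
A coercive twist Lagrangian has a minimizer whose mean cost is least among all $H^1_{\rm loc}$ curves. Hence {\rm(b)} implies {\rm(c)}.
\end{proposition}

\begin{proof}
We may assume $K_i\ge c(x^2+v^2)$ and $W_e\ge0$. For $T\in\tau_*\mathbb N$, the direct method gives a curve $q_T$ minimizing $\int_0^TL$, with zero history and free right end. Cut $[0,T]$ into blocks of length $\tau_*$, and call a block \emph{good} if its cost is at most $\tau_*L[0]+1$. On good blocks $q_T$ is uniformly bounded.

On a maximal run $[a,b]$ of other blocks, replace $q_T$ by a curve that goes linearly to $0$ in time $\tau_*/2$, rests, and returns in the same way to $q_T(b)$ if $b<T$. The new curve costs at most $(b-a)L[0]+C$ on the run, and raises the cost of the next block by at most $C$. Hence the costs of all blocks of $q_T$ are uniformly bounded.

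The growth condition now justifies the Euler--Lagrange equations, and bounds the variation of $\partial_2K_i$ on each block. The velocity is bounded on part of each block, so $\partial_2K_i$ is bounded. Since $v\,\partial_2K_i\ge cv^2-C$, the velocities are uniformly bounded, and so are the accelerations on $(0,T-\tau_*)$. A subsequence of $q_T$ therefore converges in $C^1_{\rm loc}[0,\infty)$ to a minimizer $q$.

Apply Lemma~\ref{lem:lambda} with $R$ larger than these bounds. It gives $\int_0^TL[q_T]\ge\lambda T-C$, so no curve has mean cost less than $\lambda$; a change of history does not affect mean costs. Under (b), $\omega(q)$ contains a constant or periodic curve, whose mean cost is $\lambda$.
\end{proof}


\subsection{Trees and cycles}
\label{sub:cycle}

Translating the components $q_i$ separately, and the time separately in each term of \eqref{eq:L}, preserves the alternative and preserves minimizers up to their starting time. In this way all delays of a tree can be removed, and all but one of a cycle.

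Suppose that no delay remains. On $[-R,R]^2$ we have $K_i(x,v)\ge K_i(x,0)+\partial_2K_i(x,0)v+cv^2$ with $c>0$. The middle term is a total derivative, and constant curves in $\mathcal C$ have mean cost at least $\lambda$. Lemma~\ref{lem:lambda} gives $\int_0^\infty|\dot q|^2<\infty$, so $\Omega$ consists of constants.

There remains a cycle with one delay $\tau>0$. We extend the indices to $\Z$ by $x_{i+n}(t)=x_i(t+\tau)$, $K_{i+n}=K_i$ and $W_{i+n}=W_i$, so that
\[
L[x]=\sum_{i=1}^n\bigl(K_i(x_i,\dot x_i)+W_i(x_i,x_{i-1})\bigr).
\]
Choose signs $\varsigma_i$ with $\varsigma_i\varsigma_{i-1}\partial_1\partial_2W_i<0$. The \emph{difference} of two curves $x,y$ is $w_i=\varsigma_i(x_i-y_i)$. Where both curves solve \eqref{eq:EL},
\begin{equation}
\label{eq:lin}
\ddot w_i=a_i\dot w_i+b_iw_i-c_i^-w_{i-1}-c_i^+w_{i+1},\qquad c_i^\pm>0,
\end{equation}
with continuous and uniformly bounded coefficients. We use two consequences.
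\begin{itemize}
\item[(U1)] If two adjacent rows vanish on an interval where \eqref{eq:lin} holds, so do the neighboring rows.
\item[(U2)] If \eqref{eq:lin} holds on $\R$ and all $w_i,\dot w_i$ vanish at one time, then $w\equiv0$. This is Gronwall's inequality for $\sup_i(|w_i|+|\dot w_i|)$.
\end{itemize}

\begin{notation}
We regard $w$ as a function on the plane, with $w(t,i)=w_i(t)$ and affine interpolation between rows. Let $\Theta(t,\eta)=(t-\tau,\eta+n)$. Then $w\circ\Theta=\pm w$, with the fixed sign $\varsigma_n\varsigma_0$. The components of $\{w\ne0\}$ are the \emph{nodal domains}; each of them meets a row. Two nodal domains are \emph{equivalent} if a power of $\Theta$ maps one to the other.
\end{notation}

\begin{lemma}[Exchange]
\label{lem:exch}
Let $w$ be the difference of $x$ and $y$.
\begin{itemize}
\item[(1)] If $x,y$ are calibrated on $\R$, all nodal domains are equivalent.
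\item[(2)] If $x,y$ are calibrated on $[a,\infty)$, every equivalence class meets $(-\infty,a+\tau]\times\{1,\dots,n\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D$ be the union of a class. Exchange the values of $x$ and $y$ on $D$ to get $x',y'$. These curves have the same bounds, because $D$ is $\Theta$-invariant and $w=0$ on $\partial D$. Put $u=x'-x$ and $v=x'-y$, so that $u_iv_i=0$.

The exchange preserves the sum of the $K$ terms almost everywhere. The $W_i$ terms change only if exactly one of $(t,i)$ and $(t,i-1)$ lies in $D$. In that case $w_iw_{i-1}\le0$, and by the choice of signs their sum decreases by at least $c|w_iw_{i-1}|$, with $c>0$. Thus, where $x,y$ are calibrated,
\begin{equation}
\label{eq:exch}
\Delta_r^{r'}(x')+\Delta_r^{r'}(y')+c\int_r^{r'}\sum_{i=1}^n\bigl(|u_iv_{i-1}|+|u_{i-1}v_i|\bigr)dt\le B(r')-B(r),
\end{equation}
where $B(r)=V(x'^{\,r})+V(y'^{\,r})-V(x^r)-V(y^r)$ is bounded.

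Suppose for a moment that $x,y$ are calibrated on $\R$ and that the left side of \eqref{eq:exch} vanishes identically. Then $x'$ solves \eqref{eq:EL}. If $u_i\ne0$ on an interval, then $v_i=v_{i\pm1}=0$ there, and (U1) and (U2) give $v\equiv0$. So $u\equiv0$ or $v\equiv0$.

The left side of \eqref{eq:exch} is nonnegative, additive and bounded. It is also lower semicontinuous, by convexity in the velocities. The preceding paragraph therefore applies to every limit of translates of $(x,y,x',y')$ as $r\to+\infty$, and in case (1) also as $r\to-\infty$. Hence $B(r)\to0$ at these ends.

In case (1) the left side of \eqref{eq:exch} thus vanishes. Since $u\not\equiv0$, we get $v\equiv0$, as claimed. If (2) failed for $D$, then $x'=x$ up to time $a+\tau$, and $B(a)=0$. So $x'$ would be calibrated on $[a,\infty)$. Applying (U1) upward on $(a,a+\tau)$ would give $u\equiv0$, a contradiction.
\end{proof}

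Suppose that $w\circ\Theta=w$. By Lemma~\ref{lem:exch}, the difference of distinct $x,y\in\Omega$ does not change sign. By \eqref{eq:lin}, a zero would spread to all rows, contrary to (U2). So each map $x\mapsto x_i(0)$ is injective on $\Omega$. If some $z\in\Omega$ had $\dot z_i(0)\ne0$, then $q_i$ would cross the level $z_i(0)$ at arbitrarily late times, and eventually always in the same direction. This is impossible, so $\Omega$ consists of constants.

\emph{From now on $w\circ\Theta=-w$.} Theorem~\ref{thm:hopf} then has the following consequence.
\begin{itemize}
\item[(H)] If $w$ does not change sign on a path from $p$ to $\Theta^kp$, and all its zeros on the path lie on one vertical line, then $k=0$.
\end{itemize}
Otherwise the path would contain points $p'$ and $\Theta p'$, which would be zeros on different vertical lines. In particular, the translates $\Theta^kD$ of a nodal domain are distinct.

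\begin{definition}
A \emph{ray} at a point of $\R\times\Z$ is a short open horizontal or vertical segment issuing from it on which $w$ has a strict sign. A zero $(t,j)\in\R\times\Z$ is \emph{simple} if $\dot w_j(t)\ne0$ or $w_{j-1}(t)w_{j+1}(t)<0$. At a simple zero there are rays of both signs; the positive ones lie in one nodal domain $D_+$, and the negative ones in one domain $D_-$. The zero is \emph{regular} if $D_+=\Theta^kD_-$ for some $k$, which is then unique and odd.
\end{definition}

\begin{lemma}
\label{lem:simple}
Suppose that \eqref{eq:lin} holds, and that all nodal domains are equivalent, near the segment $\{t_0\}\times[j-2,j+2]$. If $(t_0,j)$ is a zero that is not simple, then so are $(t_0,j\pm1)$.
\end{lemma}

\begin{proof}
Take $t_0=0$. We first show that four rays with cyclically alternating signs cannot issue from a subsegment $I$ of zeros. Take points $p,p'$ on the two positive rays. Then $p'$ is joined to some $\Theta^kp$ in $\{w>0\}$. Prefixing the path from $p$ to $p'$ through $I$, we get $k=0$ from (H). The negative rays are likewise joined in $\{w<0\}$. Outside a thin rectangle about $I$ we obtain disjoint paths joining interlaced pairs of its boundary points. This contradicts the Jordan curve theorem.

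Now let $w_j(0)=\dot w_j(0)=0$ and, changing the sign of $w$ if necessary, $w_{j\pm1}(0)\ge0$. Suppose that these two values are not both zero. Then $\ddot w_j(0)<0$, so row $j$ has two negative rays. We find a positive ray above them, joined to $(0,j)$ by a vertical segment of zeros.

This is clear if $w_{j+1}(0)>0$ or if row $j+1$ has a positive ray. Otherwise $w_{j+1}(0)=\dot w_{j+1}(0)=0$ and $\ddot w_{j+1}(0)\le0$, so $w_{j+2}(0)\ge0$ by \eqref{eq:lin}. Again we are done unless $w_{j+2}(0)=\dot w_{j+2}(0)=0$ and $\ddot w_{j+2}(0)\le0$. But then $-c_{j+1}^-w_j-c_{j+1}^+w_{j+2}>0$ for small $t>0$. Variation of constants gives $w_{j+1}>0$ there, a contradiction. By symmetry there is also a positive ray below, and the four rays alternate. Hence $w_{j\pm1}(0)=0$.

Suppose next that, say, $\dot w_{j+1}(0)>0$. If $\dot w_{j-1}(0)<0$, the rays in rows $j\pm1$ alternate. Otherwise $w_j\sim-ct^3$ with $c>0$, and the rays in rows $j$ and $j+1$ alternate. Hence $\dot w_{j\pm1}(0)=0$.
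\end{proof}

Fix $i\in\{1,\dots,n\}$ and a sign, and put $\pi x=\pm x_i(0)$. Let $\mathcal P$ be the set of $(x,y)\in\mathcal Z^2$ for which either $\pi x\ne\pi y$, or $(0,i)$ is a regular zero of the difference. In the second case put $s(x,y)=\operatorname{sign}k$, so that $s(y,x)=-s(x,y)$.

The rays provided by simplicity persist under small $C^1_{\rm loc}$ perturbations that keep the zero, and so do compact paths in $\{w\ne0\}$. Hence $\mathcal P$ is open and $s$ is locally constant. Extend $s$ to a continuous function $\tilde s$ on $\mathcal P$, by Tietze's theorem, and define
\[
F(x,y)=\pi x-\pi y+\mathrm i\,\tilde s(x,y)\in\mathbb C\setminus\{0\}.
\]
This map replaces the difference of two points of the phase plane.

\begin{lemma}
\label{lem:P}
\begin{itemize}
\item[(1)] If $x,y\in\Omega$ are distinct, then $(x,y)\in\mathcal P$.
\item[(2)] If $y\in\Omega$, $\alpha(y)\ne\Omega$ and $T>0$, then $(q^t,y^r)\in\mathcal P$ for all $|r|\le T$ and all large $t$.
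\end{itemize}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:exch} and~\ref{lem:simple} and (U2), all zeros in $\R\times\Z$ of the difference of distinct curves of $\Omega$ are regular. This proves (1).

For (2), let $t_k\to\infty$ and $|r_k|\le T$. It suffices to find a subsequence with $(q^{t_k},y^{r_k})\in\mathcal P$. Choose $z\in\Omega\setminus\alpha(y)$ and $b_k\to\infty$ with $q^{b_k}\to z$ and $t_k-b_k\to\infty$. Along a subsequence, the difference $w^k$ of $q^{b_k}$ and $y^{r_k-t_k+b_k}$ converges in $C^1_{\rm loc}$ to the difference $w$ of two distinct curves of $\Omega$.

Let $h(t,\eta)=t+\tau\eta/n$, which is $\Theta$-invariant. The row points with $|h|\le5\tau$ form a compact set modulo $\Theta$. Each has a neighborhood in its row in which, for large $k$, all zeros of $w^k$ are simple and all other points are joined in $\{w^k\ne0\}$ to one of at most two fixed points of $\{w\ne0\}$. Finitely many such points stay in equivalent domains. So, for large $k$, all row zeros of $w^k$ with $|h|\le5\tau$ are simple, and all domains meeting $\{|h|\le4\tau\}$ are equivalent.

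Any other class that meets $\{h\ge-4\tau\}$ lies in $\{h>4\tau\}$, which Lemma~\ref{lem:exch}(2) excludes. By Lemma~\ref{lem:simple}, a nonsimple zero with $h\ge0$ would spread downward into $\{|h|\le5\tau\}$. So all row zeros with $h\ge0$ are regular. Apply this at $(t_k-b_k,i)$.
\end{proof}

Let $z\in\Omega$ be nonconstant. Translating $z$ and choosing $\pi$, we may assume that $\frac{d}{dr}\pi x^r|_{r=0}>0$ on an open neighborhood $N_0$ of $z$. Put $\ell=\pi z$. By compactness and Lemma~\ref{lem:P}(1), there are open neighborhoods $N_2\subset N_1\subset N_0$ of $z$, and a neighborhood $O$ of $\Omega$, such that for $j=1,2$
\begin{equation}
\label{eq:far}
s(x,y)=s(z,y)\quad\text{if }x\in N_j,\ y\in O\setminus N_{j-1},\ \pi x=\pi y=\ell.
\end{equation}
Let $\Sigma=\{x\in\Omega\cap N_2:\pi x=\ell\}$. If $x\in N_0$ and $\pi x=\ell$, the \emph{excursion} of $x$ is its forward orbit up to the first return $x^*$ to the level $\ell$, when there is one. Its \emph{height} is the maximum of $\pi$ on it. Note that $x^*\notin N_0$, so distinct points of $\Sigma$ have disjoint excursions.

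\begin{lemma}[One-way crossing]
\label{lem:cross}
Let $a,b\in\Sigma$ be distinct points that have excursions. Let $\zeta^t$ be an orbit arc in $O$ whose points form pairs in $\mathcal P$ with all points of these excursions. Put $\rho(t)=F(b,\zeta^t)/F(a,\zeta^t)$. Whenever $\rho(t)<0$ and the arc later returns to the level $\ell$, the curve $\rho$ crosses the negative axis at $t$, in a direction that depends only on $(a,b)$.
\end{lemma}

\begin{proof}
Let $y=\zeta^t$. Numerator and denominator have the same real part, so $\rho(t)<0$ means that $\pi y=\ell$ and $s(a,y)=-s(b,y)$. By \eqref{eq:far}, $y\in N_1$. Let $x$ be one of $a,b,y$ with lowest excursion, and let $x'$ be either of the other two.

Consider $F(x'^{\,r},x^{r'})$ on the rectangle in which $x^{r'}$ runs through its whole excursion and $x'^{\,r}$ runs up to its highest point. The real part is nonpositive on the side $r=0$ and nonnegative on the other three sides. If $s(x',x)\ne s(x',x^*)$, the boundary would have winding number $\pm1$, although $F\ne0$. So $s(x',x)=s(x',x^*)=s(z,x^*)$, by \eqref{eq:far}, for both choices of $x'$.

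It follows that $x\ne y$, and both $x=a$ and $x=b$ give $s(b,y)=s(b,a)$. Near $t$, the sign of $\operatorname{Im}\rho$ is that of $(\pi\zeta^t-\ell)\bigl(\tilde s(a,\zeta^t)-\tilde s(b,\zeta^t)\bigr)$, and the first factor increases through zero.
\end{proof}

\begin{proof}[Proof of {\rm(a)}$\Rightarrow${\rm(b)}]
We use twice that any three distinct points of $\Sigma$ can be named $a,b,y$ so that $s(a,y)\ne s(b,y)$. This follows from antisymmetry.

\emph{Step 1: if $x\in\Omega$ has a nonconstant $z\in\alpha(x)\cup\omega(x)$, then $x$ is periodic.} Otherwise its orbit meets $\Sigma$ at infinitely many distinct points. Take three that have excursions, named as above. Let $a=x^{r_1}$ and $b=x^{r_2}$, with excursions in $\{x^r:|r|\le T\}$.

If $\alpha(x)\ne\Omega$, let $\zeta=q$ and $t\to+\infty$. If $\alpha(x)=\Omega$, let $\zeta=x$ and $t\to-\infty$. In both cases $\zeta^t$ accumulates at every point of $\Omega$. By Lemma~\ref{lem:P}, eventually $(x^r,\zeta^t)\in\mathcal P$ for all $|r|\le T$.

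The orbit $\zeta^t$ crosses the level $\ell$ near $y$ infinitely often, and $\rho<0$ there. By Lemma~\ref{lem:cross}, $|\arg\rho(t)|\to\infty$. On the other hand, a continuous branch of $\arg\rho(t)$ is the increment of $\arg F(x^r,\zeta^t)$ from $r=r_1$ to $r=r_2$. This increment converges along a sequence with $\zeta^t\to x^{T+1}$, a contradiction.

\emph{Step 2: if $\Omega$ contains a nonconstant periodic orbit $\Gamma$, then $\Omega=\Gamma$.} Suppose not, and construct $\Sigma$ at a point $z\in\Gamma$. Fix a small $\delta>0$ and times $t_k\to\infty$ with $q^{t_k}\to z$. Let $t_k'$ be the last earlier time at which $q^t$ has distance $\delta$ from $\Gamma$. Then $t_k'\to\infty$ and, since $\Gamma$ is invariant, $t_k-t_k'\to\infty$.

A limit $x$ of $q^{t_k'}$ has distance $\delta$ from $\Gamma$, and its forward orbit stays within that distance. So $\omega(x)$ contains no constant, and $x$ is periodic by Step~1. Different $\delta$ give different orbits, and they meet $\Sigma$ when $\delta$ is small.

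Take $a,b,y\in\Sigma$ on three such orbits, with $s(a,y)\ne s(b,y)$. By Lemma~\ref{lem:cross} with $\zeta=y$, the closed curves $t\mapsto F(a,y^t)$ and $t\mapsto F(b,y^t)$ have different winding numbers. By Lemma~\ref{lem:P}(2), however, $t\mapsto F(q^r,y^t)$ is defined for all large $r$, so its winding number is eventually constant. As $q^r$ accumulates at both $a$ and $b$, this is a contradiction.

Thus (i) holds if $\Omega$ contains a nonconstant periodic curve. Otherwise Step~1 gives (ii).
\end{proof}


\subsection{All other networks}
\label{sub:other}

\begin{theorem}[No periodic optimum]
\label{thm:neg}
If $G$ is neither a tree nor a cycle, there are delays and a coercive $C^\infty$ twist Lagrangian on $G$, with quadratic couplings $W_e$, for which the infimum of the mean cost over periodic curves, constants included, is not attained.
\end{theorem}

This proves (c)$\Rightarrow$(a). We start from a quadratic problem in which a constant mode and an oscillating mode both cost nothing. A small perturbation confines periodic optima near a torus, and a parameter forces their homology class to change. The notation of this subsection is independent of that of the previous two. Brackets $\langle\cdot\rangle$ denote the mean over a period.

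\begin{lemma}
\label{lem:quad}
There are a quadratic twist Lagrangian $Q$ on $G$ and a vertex $o$ with the following properties. For periodic $q_o$, the minimum of $\langle Q[q]\rangle$ over the other components is $\frac12\sum_\xi\sigma(\xi)|\hat q_o(\xi)|^2$, and it is attained by convolutions of $q_o$ with fixed integrable kernels. The function $\sigma\ge0$ is even, and its only real zeros are double zeros at $0$ and $\pm1$. For some $m>0$, the function $\sigma(\xi)-m\xi^2$ is analytic and bounded in a strip about $\R$.
\end{lemma}

\begin{proof}
We use couplings $c_exy$. At first we put $K_o=0$ and allow vanishing masses and couplings. The block of the Fourier symbol belonging to the vertices other than $o$ will be uniformly positive definite. Let $\theta$ be the Schur complement at $o$, and let $\gamma(\xi)=(\theta(0)-\theta(\xi))/\xi^2$. We arrange that $\gamma$ has a positive maximum on $[0,\infty)$, attained nondegenerately at a single point $\omega>0$.

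Take a shortest cycle in $G$. Either it misses a vertex, or $G$ is one vertex with at least two loops, or $G$ is two vertices joined by at least three edges.

In the first case, choose $o$ on the cycle with a neighbor $o'$ off it. The cycle can be made to contribute $2\cos\xi$ plus a constant to $\theta$. For a loop, use $q_o(t)q_o(t-1)$. For a longer cycle, give its other vertices zero mass and a positive definite tridiagonal potential with negative off-diagonal entries; the inverse of this matrix has positive entries. Then join the two ends to $o$ with suitable coefficients $c,-c$ and delays $0,1$. Finally take $K_{o'}=\frac12(v^2+dx^2)$, coupled to $o$ with coefficient $(d^3/3)^{1/2}$. This gives
\[
\gamma(\xi)=\frac{2(1-\cos\xi)}{\xi^2}-\frac{d^2}{3(\xi^2+d)}.
\]
With $\xi^2=dy$ and $d\to0$, the function $(\gamma-1)/d$ tends in $C^2_{\rm loc}$ to $-y/12-1/(3y+3)$. The limit has a unique, nondegenerate maximum at $y=1$. Also $\gamma\le1-\min(\xi^2,1)/C$, so any small $d$ will do.

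In the second case, use coefficients $1,-\frac14$ and delays $1,2$. In the third, give the other vertex the Lagrangian $\frac12x^2$, and use coefficients $1,-2,1$ and delays $0,1,2$. Either way $\gamma$ is a positive multiple of $(1-\cos\xi)^2/\xi^2$. Its maximum lies in $(0,2\pi)$, where its logarithm has negative second derivative.

Now give the unused vertices the Lagrangian $\frac12(x^2+v^2)$. Replace the vanishing couplings, and the vanishing masses other than that of $o$, by a small positive number. This changes $\gamma$ little in $C^2_{\rm loc}$ and keeps $|\gamma|\le C/\xi^2$, so the property persists. Put $m=\max\gamma$ and $K_o=\frac12(mv^2-\theta(0)x^2)$. Then $\sigma=\xi^2(m-\gamma)$, and we rescale time to make $\omega=1$. The inverse of the block is analytic and $O(\xi^{-2})$ in a strip, which gives the remaining assertions.
\end{proof}

\subsubsection*{Reduction to three variables}
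We take $L=Q+\varepsilon^2U(q_o,\dot q_o)$. For a curve $X=(u,z)$ in $\R\times\mathbb C=\R^3$, put
\[
JX=(0,\mathrm iz),\qquad f=\dot X-JX,\qquad y=u+\operatorname{Re}z.
\]
Minimizing mode by mode, we find that the least value of $\langle|f|^2\rangle$ for given periodic $y$ is $\sum_\xi|\hat y(\xi)|^2/p(\xi)$, where
\[
p(\xi)=\xi^{-2}+\tfrac12(\xi-1)^{-2}+\tfrac12(\xi+1)^{-2}.
\]
The even function $\hat S=(\sigma p)^{-1/2}$ is positive on $\R$. It is analytic, and equal to a constant plus $O(\xi^{-2})$, in a strip. So it is the multiplier of a measure $S$ consisting of a Dirac mass at $0$ and an exponentially decaying density.

Put $q_o=S*y$. Expressing $X(t-r)$ through $X(t)$ and $f$, we obtain
\[
(q_o,\dot q_o)=\mathcal TX:=\Pi X+\kappa*f,\qquad
\Pi X=\bigl(\hat S(0)u+\hat S(1)\operatorname{Re}z,\,-\hat S(1)\operatorname{Im}z\bigr).
\]
Here $\kappa$ is a matrix of measures of the same kind as $S$, and its entry taking $\dot u$ to $\dot q_o$ is $S$. For each period, minimizing $\langle L\rangle$ is therefore equivalent to minimizing
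\begin{equation}
\label{eq:J}
\mathcal J(X)=\bigl\langle\tfrac12|f|^2+\varepsilon^2U(\mathcal TX)\bigr\rangle.
\end{equation}
An \emph{optimum} is a periodic curve that minimizes $\mathcal J$ among curves of all periods.

\subsubsection*{The perturbation}
Write $\bar U(X)=\frac1{2\pi}\int_0^{2\pi}U(\Pi e^{tJ}X)\,dt$. The average of $x^jv^{2k}$ is a positive multiple of $u^j|z|^{2k}$, plus terms of lower degree in $u$. Hence every polynomial in $(u,|z|^2)$ is the average of a polynomial even in $v$. Choose such a $U^*$ with average $(u^2+(|z|^2-2)^2-1)^2$. This average vanishes on a torus of revolution $\T$, with positive second derivative in the normal direction.

Let $\psi\ge0$ be smooth and radial, equal to $x^2+v^2$ near infinity, and zero exactly on a disk that contains $\Pi\T$ in its interior. Let $\chi$ be a smooth radial cutoff equal to $1$ near that disk. Put
\[
U_\beta=\chi\cdot(U^*+\beta v^3)+\Lambda\psi,\qquad
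U=U_\beta+\varepsilon^2\chi U^{**},\qquad|\beta|\le\beta_0.
\]
The number $\beta_0$ and the polynomial $U^{**}$, even in $v$, are fixed in Lemma~\ref{lem:rot}, independently of $\varepsilon$.

The average $\Phi=\bar U_\beta$ does not depend on $\beta$. On the orbits $\Pi e^{tJ}X$ that leave $\{\chi=1\}$, the average $\bar\psi$ has a positive lower bound. So we can fix $\Lambda$ such that $\Phi>0$ off $\T$. Since $\nabla^2U$ is bounded, $L$ is a twist Lagrangian for small $\varepsilon$. Let $\nu$ be the nearest-point projection onto $\T$.

\begin{lemma}
\label{lem:torus}
For small $\varepsilon$, uniformly in $\beta$, the following hold.
\begin{itemize}
\item[(1)] Every periodic critical point of \eqref{eq:J} satisfies $|X|\le C$ and $|f|\le C\varepsilon$.
\item[(2)] Every optimum stays within $o(1)$ of $\T$, as $\varepsilon\to0$.
\item[(3)] Two optima with $\nu X(0)=\nu Y(0)$ coincide.
\end{itemize}
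\end{lemma}

\begin{proof}
Let $g=\nabla U(\mathcal TX)$, and let $\kappa^*$ be the adjoint kernel. Put $T=\varepsilon t$, $X=e^{tJ}\sX(T)$ and $f+\varepsilon^2\kappa^**g=\varepsilon e^{tJ}\sP(T)$. Critical points satisfy
\begin{equation}
\label{eq:slow}
\sX'=\sP-\varepsilon e^{-tJ}\kappa^**g,\qquad\sP'=e^{-tJ}\Pi^{\top}g.
\end{equation}
Given $\sX$ and $\sP$, the definition of $\sP$ determines $f$ by a contraction. This is so in periodic $L^2$, and also in the supremum norm with weight $e^{-\mu|T|}$, for fixed $\mu\ge0$. In particular $f$ is continuous.

We argue along sequences $\varepsilon\to0$ and pass to subsequences. Each limit of \eqref{eq:slow} below is obtained from the Arzel\`a--Ascoli theorem, by averaging over the fast phase $t=T/\varepsilon$ in the integrated equations.

(1) Let $M=\max(|\sX|+|\sP|)$, attained at $T=0$ after a translation. Then $|g|\le C(1+M)$ and $|f|\le C\varepsilon(1+M)$, and $g=2\Lambda\Pi X+O(1+\varepsilon M)$. If $M\to\infty$, then $\sX/M$ tends to a bounded nonzero solution of $\sZ''=H\sZ$. Here $H$ is the average of $2\Lambda e^{-tJ}\Pi^\top\Pi e^{tJ}$, which is positive definite. No such solution exists.

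(2) A compactly supported change of an optimum cannot lower the integral over $\R$ of the integrand in \eqref{eq:J}. Otherwise we could repeat it once in a large number of periods. Use changes $e^{tJ}\Xi(T)$ with $\Xi\in C_c^1$. They alter $\kappa*f$ by $O(\varepsilon)$ in $L^1(dT)$. So every $C^1_{\rm loc}$ limit of translates of $\sX$ is bounded and minimizes $\int(\frac12|\sX'|^2+\Phi(\sX))\,dT$ under compactly supported changes.

Comparison with paths that rest on $\T$ shows that the total action of the limit is finite. It therefore approaches $\T$ along sequences $T\to\pm\infty$. Comparison with slow paths along $\T$ then shows that the action is zero. Thus every such limit is a constant in $\T$, and $\sP\to0$.

(3) Suppose that $X\ne Y$. Fix $\mu>0$ with $\mu^2$ smaller than the normal second derivative of $\Phi$ everywhere on $\T$. Let $\mathsf D$ be the difference of the two pairs $(\sX,\sP)$. Let $M=\max e^{-\mu|T|}|\mathsf D(T)|>0$, attained at $T_\varepsilon$. The contraction estimate gives
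\begin{equation}
\label{eq:diff}
|g_X-g_Y|+\varepsilon^{-1}|f_X-f_Y|\le CMe^{\mu|T|}.
\end{equation}
Hence $\mathsf D(T_\varepsilon+\cdot)/|\mathsf D(T_\varepsilon)|$ tends to a nonzero limit $(\sZ,\sZ')$, bounded by $e^{\mu|T|}$.

If $\mathsf D(T_\varepsilon)\not\to0$, then $\sZ$ is constant, by the proof of (2). Otherwise both curves tend to the same $X_*\in\T$, and $\sZ''=\nabla^2\Phi(X_*)\sZ$. By the choice of $\mu$, $\sZ$ is then affine and tangent to $\T$. In neither case does $\sZ$ decay at one end, as it would if $|T_\varepsilon|\to\infty$. So $T_\varepsilon$ is bounded. The condition $\nu X(0)=\nu Y(0)$ now forces the second case, and gives
\[
(\sX-\sY)/M\longrightarrow T\sZ_1\ \text{ in }C^1_{\rm loc},\qquad\sZ_1\ne0.
\]

We cut the corners at this crossing. Let $\mathsf d=(\sX-\sY)/2$. Let $\tilde{\mathsf d}$ equal $\mathsf d$ for $T\le-\delta$, equal $-\mathsf d$ for $T\ge\delta$, and be affine in between. Let $d=e^{tJ}\mathsf d$, $\tilde d=e^{tJ}\tilde{\mathsf d}$ and $X_m=(X+Y)/2$. The curves $X_m\pm\tilde d$ pass from $X$ to $Y$ and from $Y$ to $X$. We compare the sum of their integrands with that of $X$ and $Y$, dividing by $\varepsilon^2$ and integrating in $T$.

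The kinetic part changes by
\[
\int_{-\delta}^{\delta}\bigl(|\tilde{\mathsf d}'|^2-|\mathsf d'|^2\bigr)\,dT=-M^2\bigl(\tfrac12\delta|\sZ_1|^2+o(1)\bigr).
\]
The function $\eta\mapsto U(\mathcal TX_m+\eta)+U(\mathcal TX_m-\eta)$ is even and has bounded second derivatives. So the potential part changes pointwise by at most
\[
C\min_\pm|\mathcal T(\tilde d\pm d)|\,\bigl(|\mathcal T\tilde d|+|\mathcal Td|\bigr).
\]
Over $|T|\le\delta$ this integrates to at most $CM^2(\delta^3+o(1))$. For $|T|>\delta$, by \eqref{eq:diff} and the decay of $\kappa$, the minimum is at most $C\varepsilon Me^{-(|T|-\delta)/(C\varepsilon)}$, and the contribution is $o(M^2)$.

For small fixed $\delta$ the total change is thus negative. Follow $X$ for many periods, switch to $Y$, follow $Y$ for many periods, and switch back. The resulting periodic curve has smaller mean cost, a contradiction.
\end{proof}

Along an optimum, $\arg z$ increases at the rate $1+O(\varepsilon)$. By Lemma~\ref{lem:torus}(3), $\nu X$ is a simple closed curve on $\T$, and different orbits give disjoint curves. Therefore all optima for given $(\varepsilon,\beta)$ have the same primitive homology class $(k,l)$. Here $k\ge1$ counts turns about the axis, and $l$ counts turns along the meridian.

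\begin{lemma}
\label{lem:rot}
One can choose $\beta_0>0$ and $U^{**}$ so that, for small $\varepsilon$ and $\beta=\beta_0$, no optimum has $l=0$.
\end{lemma}

\begin{proof}
Choose a smooth $\Psi$ with $\nabla\Psi\cdot JX=U_\beta(\Pi X)-\Phi(X)$, and put
\[
N(X)=-\nabla\Psi(X)+\int\kappa(dr)^\top\nabla U_\beta(\Pi e^{rJ}X).
\]
Expand $U_\beta(\mathcal TX)$ to first order in $\kappa*f$, and move the convolution to the other factor. Use $\langle\nabla\Psi\cdot\dot X\rangle=0$ and $|X(t+r)-e^{rJ}X(t)|\le\bigl|\int_t^{t+r}|f|\bigr|$. This gives
\[
\langle U_\beta(\mathcal TX)\rangle=\langle\Phi(X)+N(X)\cdot f\rangle+O(\langle|f|^2\rangle).
\]
In the same way, a smooth function of $X$ can be replaced by its rotational average with error $O(\langle|f|\rangle)$. So, for periodic curves in a fixed bounded set,
\begin{equation}
\label{eq:nf}
\mathcal J=\bigl\langle\tfrac12|f+\varepsilon^2N|^2+\varepsilon^2\Phi+\varepsilon^4h\bigr\rangle
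+O\bigl(\varepsilon^2\langle|f|^2\rangle+\varepsilon^4\langle|f|\rangle\bigr),
\end{equation}
where $h$ is the rotational average of $(\chi U^{**})\circ\Pi-\frac12|N|^2$.

Let $\bar N(X)$ be the average of $e^{-tJ}N(e^{tJ}X)$, and let $\mathbf n$ be its component in the meridian plane. Let $\mathbf e$ be the unit tangent to the meridians of $\T$. Let $-a$ be the mean of $\mathbf n\cdot\mathbf e$ along a meridian, with respect to arc length. The term $\nabla\Psi$ does not contribute to $a$.

On $\T$, the part of the integral in $N$ that comes from $\beta v^3$ is even in $z$. So its radial average vanishes. Its axial average is $\frac32\beta\hat S(0)\hat S(1)^2|z|^2$. Since $\oint|z|^2du\ne0$ along a meridian, $a$ is a nonconstant affine function of $\beta$. Fix $\beta_0>0$ with $a\ne0$. By the Weierstrass approximation theorem, choose $U^{**}$ so that $\bigl|\frac12|\mathbf n|^2+h\bigr|\le a^2/8$ on $\T$.

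An optimum with $l=0$ has $k=1$. Its period is $2\pi+o(1)$, and over one period $X=e^{tJ}X_0+o(1)$ with $X_0\in\T$. The meridian components of $f$ are the derivatives of $u$ and $|z|$, so they have mean zero. By the Cauchy--Schwarz inequality, $\langle|f+\varepsilon^2N|^2\rangle\ge\varepsilon^4(|\mathbf n(X_0)|^2-o(1))$. We absorb the error in \eqref{eq:nf} using $|f|\le C\varepsilon$ and $|f|^2\le2|f+\varepsilon^2N|^2+C\varepsilon^4$, and obtain
\[
\mathcal J\ge-\varepsilon^4\bigl(a^2/8+o(1)\bigr).
\]

A curve that drifts along the meridians does better. Let $Y$ move on $\T$ with velocity $JY+\varepsilon^2(a'\mathbf e+\mathbf n-\bar N)$, where $a'=a+O(\varepsilon^2)$ is chosen to make $Y$ periodic. Let $X=Y+\varepsilon^2B(Y)$, where the smooth field $B$ solves $DB(Y)JY-JB(Y)=\bar N-N$. Then $\Phi(X)=O(\varepsilon^4)$ and $f+\varepsilon^2N=\varepsilon^2(a\mathbf e+\mathbf n)+O(\varepsilon^4)$. By \eqref{eq:nf},
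\[
\mathcal J\le\varepsilon^4\bigl(-a^2/2+a^2/8+o(1)\bigr),
\]
which contradicts optimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Fix a small $\varepsilon$. Let $I_{k,l}$ be the set of $\beta\in[-\beta_0,\beta_0]$ that have an optimum of class $(k,l)$. These sets are pairwise disjoint.

They are also closed. Indeed, the infimum of $\mathcal J$ is continuous in $\beta$, and optima of one class have bounded periods. The corresponding $\sX$ and $\sP$ are bounded and uniformly Lipschitz. When they converge, so does $f$, by the contraction estimate. The limit is an optimum of the same class.

The reversal $X(t)\mapsto(u(-t),\bar z(-t))$ changes $\beta$ to $-\beta$ and $(k,l)$ to $(k,-l)$. If every $\beta$ had an optimum, Lemma~\ref{lem:rot} would put $\beta_0$ and $-\beta_0$ in different sets $I_{k,l}$. This contradicts Theorem~\ref{thm:sier}. So some $\beta$ has no optimum.

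It remains to make $L$ coercive. For each period, the direct method gives a minimum of $\langle L\rangle$. By Lemmas~\ref{lem:quad} and~\ref{lem:torus}(1), these curves satisfy $|q_i|\le R_1$, with $R_1$ independent of the period. Add $\frac12|c_e|(x^2+y^2)$ to each coupling and subtract the same squares from the $K_i$. This makes $W_e\ge0$ and changes no periodic mean cost. Then add to each $K_i$ a large multiple of a smooth nonnegative function of $x$ that vanishes on $[-R_1,R_1]$ and equals $x^2$ near infinity. The new Lagrangian is coercive. Its periodic infimum is the same and no cost has decreased, so the infimum is still not attained.
\end{proof}


\subsection{Optimal control with time delays}

Consider the control system and running cost
\begin{equation}
\label{eq:oc}
\dot q_i=\varphi_i(q_i)+\psi_i(q_i)u_i,\qquad
\sum_i\ell_i(q_i,u_i)+\sum_eW_e\bigl(q_{e^+}(t),q_{e^-}(t-\tau_e)\bigr).
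\end{equation}
We assume that $\varphi_i,\psi_i,\ell_i$ are $C^3$, that $W_e$ is $C^2$, and that $\psi_i\ne0$, $\partial_2^2\ell_i>0$ and $\partial_1\partial_2W_e\ne0$ everywhere.

\begin{corollary}
Let $G$ be a tree or a cycle. Let $(q,u)$ be a process of \eqref{eq:oc} with bounded state and control that is optimal, on every interval $[0,T]$, among processes with the same initial and terminal histories. Then $q$ obeys the Poincar\'e--Bendixson alternative. On every other connected graph, some problem \eqref{eq:oc} has a finite least mean cost that no steady or periodic process attains.
\end{corollary}

\begin{proof}
For the first assertion, apply Theorem~\ref{thm:main} to a translate of $q$, with $K_i(x,v)=\ell_i\bigl(x,(v-\varphi_i(x))/\psi_i(x)\bigr)$. For the second, use Theorem~\ref{thm:neg} with $\dot q=u$.
\end{proof}


\section{Examples}
\label{sec:ex}

\begin{example}
Let $\tau>\pi$ and
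\[
L[q]=\tfrac12\dot q^2+\tfrac14(q^2-1)^2+\tfrac12\bigl(q(t)+q(t-\tau)\bigr)^2.
\]
Constants have mean cost at least $\frac14$, while $\delta\cos(\pi t/\tau)$ has mean cost $\frac14+\frac14\delta^2(\pi^2/\tau^2-1)+O(\delta^4)$. By Lemma~\ref{lem:lambda}, no minimizer has a constant in its limit set. By Theorem~\ref{thm:main}, every minimizer converges to a single nonconstant periodic orbit.
\end{example}

\begin{example}
The alternative concerns minimizers and fails for extremals. For $L[q]=\frac12\dot q^2+a\,q(t)q(t-1)$, the curve $\cos\xi t$ is an extremal when $\xi^2+2a\cos\xi=0$. If $2a>\pi^2$, there is one root $\xi_1\in(\pi/2,\pi)$ and one root $\xi_2\in(\pi,3\pi/2)$. The ratio $\xi_2/\xi_1$ is continuous in $a$, less than $3$, and tends to $3$ as $a\to\infty$. So it is irrational for some $a$. The limit set of the extremal $\cos\xi_1t+\cos\xi_2t$ is then a torus.
\end{example}

\begin{example}
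For $L[q]=\frac12\dot q^2-\frac12q^2+q(t)q(t-\pi/2)$, the curve $q=\cos t$ is an extremal. Along it,
\[
L-\dot q^2=-\tfrac12+\tfrac12\sin2t,\qquad\int_t^{t+\pi/2}P(r)\,dr=\tfrac\pi4-\tfrac12\sin2t.
\]
The sum $E$ in \eqref{eq:E} is constant, but the pointwise expression $L-\dot q^2$ given in \cite{FT} is not. The memory term cannot be omitted, in agreement with \cite{Vinter}.
\end{example}


\end{document}
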